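# The rounded psd inequalities define a polytope of linear extension complexity $n^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Letchford and Sørensen proved that the infinitely many rounded psd inequalities for the max-cut problem on $n$ vertices define a polytope. We determine the size of its smallest linear extended formulation, up to a constant factor in the exponent. First, we give an explicit formulation with $n^{O(n)}$ inequalities, where earlier arguments give $n^{O(n^2)}$. Then, we prove that $n^{\Omega(n)}$ inequalities are necessary, where earlier arguments give $2^{\Omega(n)}$. For large $n$, the relaxation therefore needs far larger linear programs than the cut polytope itself. Bounds of the same orders hold for the hypermetric cone and for the polytope defined by the Boros–Hammer inequalities.

**Keywords** Polyhedral combinatorics · Extended formulations · Max-cut problem · Hypermetric inequalities · Geometry of numbers

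**Mathematics Subject Classification** 90C57 · 90C27 · 52B12 · 11H06

## 1 Introduction

Let $E_n$ be the edge set of the complete graph on $\{1,\dots,n\}$, and let $\sigma(b)$ denote the sum of the components of a vector $b$. The *rounded psd* inequalities are

$$\sum_{\{i,j\}\in E_n} b_ib_jy_{ij}\le \frac{\sigma(b)^2-1}{4}\qquad (b\in\mathbb Z^n,\ \sigma(b)\text{ odd}). \tag{1}$$

They are valid for the cut polytope $\mathrm{CUT}_n$, and they imply the constraints of its standard semidefinite relaxation. Those with $\sigma(b)=1$ are the *hypermetric* inequalities (see [11]). We write $\mathrm{RP}_n$ for the set of all $y\in\mathbb R^{E_n}$ that satisfy (1).

Letchford and Sørensen [16, Corollary 4] proved that $\mathrm{RP}_n$ is a polytope, settling a question of Avis and Umemoto [5]. Their proof expresses $\mathrm{RP}_n$ as a section of the hypermetric cone, which is polyhedral by a theorem of Deza, Grishukhin and Laurent [10]. Deza and Dutour Sikirić [9], who call $\mathrm{RP}_n$ the hypermetric polytope, later computed its facets for $n\le 8$.

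We ask how large a description of $\mathrm{RP}_n$ has to be. An *extended formulation* of a polyhedron $P$ is a linear system, possibly with extra variables, whose solution set projects onto $P$. The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in such a system.

To our knowledge, the best bounds available so far are

$$2^{\Omega(n)}\le \mathrm{xc}(\mathrm{RP}_n)\le n^{O(n^2)}.$$

The upper bound comes from combining [16] with the estimates of Avis and Grishukhin [3] and Lovász (see [11, Sect. 14.2]), by which facet-inducing hypermetric inequalities have $|b_i|\le n^{O(n)}$. The lower bound comes from the argument of Fiorini et al. [12] for the cut polytope, which uses only inequalities that are valid for $\mathrm{RP}_n$ (see also [4]).

We improve both bounds, and obtain $\mathrm{xc}(\mathrm{RP}_n)=n^{\Theta(n)}$. More precisely:

- For every $n\ge2$, $\mathrm{RP}_n$ has an explicit extended formulation with at most $3^{n+1}(4n)^{11n+5}$ inequalities (Theorem 1). The proof does not use [10], so it also gives a new proof of polyhedrality.
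- As $n\to\infty$, every extended formulation of $\mathrm{RP}_n$ has at least $n^{(1/160-o(1))n}$ inequalities. The same holds for every polyhedron that contains $\mathrm{RP}_n$ and satisfies the negative type inequalities (Theorem 2).

For comparison, $\mathrm{xc}(\mathrm{CUT}_n)\le 2^{n-1}$, since there are only $2^{n-1}$ cuts. All formulations in this paper are linear, and we have not tried to optimise the constants $11$ and $1/160$.

Section 2 restates the inequalities in terms of quadratic polynomials. The formulation is constructed in Sect. 3, and the lower bound is proved in Sect. 4. Section 5 carries the results over to related polyhedra, and Sect. 6 lists some open questions.

## 2 Rounded psd inequalities and quadratic polynomials

In this section we introduce three cones related to $\mathrm{RP}_n$ (Sect. 2.1) and record how they are connected to it (Sect. 2.2). Throughout, $e_i$ is the $i$th unit vector, $|x|$ is the Euclidean norm of $x$, and $\|t\|_{\mathbb Z}$ is the distance from the real number $t$ to the nearest integer.

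### 2.1 Definitions

The *hypermetric cone* $\mathrm{HYP}_n$ is defined by the inequalities $\sum b_ib_jy_{ij}\le0$ for all $b\in\mathbb Z^n$ with $\sigma(b)=1$. The *negative type cone* $\mathrm{NEG}_n$ is defined by the same inequalities for all $b\in\mathbb Z^n$ with $\sigma(b)=0$.

With a real symmetric matrix $M$ of order $n$ we associate the polynomial

$$f_M(z)=z^TMz-\sum_{i=1}^n M_{ii}z_i .$$

These are exactly the polynomials of degree at most two that vanish at $0,e_1,\dots,e_n$. The *hypermetric correlation cone* is

$$\mathrm{HC}_n=\{M:\ f_M(z)\ge0\ \text{ for all } z\in\mathbb Z^n\}.$$

The *covariance mapping* is the linear bijection that sends $M$ to the vector $y\in\mathbb R^{E_{n+1}}$ with $y_{i,n+1}=M_{ii}$ and $y_{ij}=M_{ii}+M_{jj}-2M_{ij}$ for distinct $i,j\le n$. If $b\in\mathbb R^{n+1}$ and $z=(b_1,\dots,b_n)$, then

$$\sum_{\{i,j\}\in E_{n+1}}b_ib_jy_{ij}=\sigma(b)\sum_{i=1}^nM_{ii}z_i-z^TMz. \tag{2}$$

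In particular, the covariance mapping takes $\mathrm{HC}_n$ onto $\mathrm{HYP}_{n+1}$.

### 2.2 Two elementary lemmas

The first lemma is Proposition 19 of [16] in different coordinates.

**Lemma 1** *There is an affine map $y\mapsto M(y)$ such that $y\in\mathrm{RP}_n$ if and only if $M(y)\in\mathrm{HC}_n$.*

*Proof* Let $Y$ be the symmetric matrix with $Y_{ii}=1$ and $Y_{ij}=1-2y_{ij}$. Then (1) reads $b^TYb\ge1$. The integer vectors with odd sum are the vectors $b(z)=-e_n+\sum_{i=1}^n z_i(e_i+e_n)$ with $z\in\mathbb Z^n$. Since $b(0)=-e_n$ and $b(e_i)=e_i$, the polynomial $b(z)^TYb(z)-1$ vanishes at $0,e_1,\dots,e_n$. It therefore equals $f_{M(y)}(z)$ for a matrix $M(y)$ that depends affinely on $y$. □

The facts in the second lemma are standard, and we include a short proof.

**Lemma 2** *Every matrix in $\mathrm{HC}_n$ is psd, and $\mathrm{HYP}_{n+1}\subseteq\mathrm{NEG}_{n+1}$. Moreover, for each $y\in\mathrm{HYP}_{n+1}$ there is an $\varepsilon>0$ with $\varepsilon y\in\mathrm{RP}_{n+1}$.*

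*Proof* Let $M\in\mathrm{HC}_n$, and let $y$ be its image under the covariance mapping. We have $2M_{ii}=f_M(-e_i)\ge0$. Given $w\in\mathbb R^n$, round its components up or down independently to obtain a random integer vector $z$ with mean $w$. Then

$$0\le \mathbb E f_M(z)=f_M(w)+\sum_iM_{ii}\operatorname{Var}(z_i)\le f_M(w)+\mu,\qquad \mu=\tfrac14\operatorname{tr}M.$$

Thus $f_M$ is bounded below on $\mathbb R^n$, so $M$ is psd, and (2) gives $y\in\mathrm{NEG}_{n+1}$.

Now let $b$ be integral with $\sigma=\sigma(b)$ odd. The right-hand side of (2) is $-\sigma^2f_M(z/\sigma)$. This is non-positive if $\sigma=\pm1$, and at most $\sigma^2\mu$ in any case. Since $(\sigma^2-1)/4\ge 2\sigma^2/9$ when $|\sigma|\ge3$, any $\varepsilon>0$ with $\varepsilon\mu\le2/9$ will do. □

## 3 An extended formulation

A *split polynomial* is a polynomial of the form $(a^Tu-s)(a^Tu-s-1)$, with $a\in\mathbb Z^n$ and $s\in\mathbb Z$ (see [7,8]). Split polynomials are non-negative on $\mathbb Z^n$. They do not account for all quadratic polynomials with this property: Wei, Xu and Yu [18] show that the associated inequalities describe the closed convex hull of $\{(u,uu^T):u\in\mathbb Z^n\}$ exactly when $n\le5$.

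We will see that split polynomials with small coefficients do suffice for $\mathrm{HC}_n$ in every dimension, provided that each congruence class modulo $(4n)^7$ is treated separately. We prove a transference lemma in Sect. 3.1 and use it to decompose the identity matrix in Sect. 3.2. Section 3.3 turns this decomposition into split polynomials, and Sect. 3.4 gives the formulation.

In this section $n\ge2$, all lattices have full rank in $\mathbb R^n$, and

$$R=4n,\qquad p=R^7 .$$

The dual of a lattice $L$ is $L^*=\{a: a^Tz\in\mathbb Z\text{ for all }z\in L\}$.

### 3.1 A transference lemma

The next lemma is a form of Banaszczyk's transference argument [6]. The use of random short dual vectors to certify distance from a lattice is as in Aharonov and Regev [1].

**Lemma 3** *Let $\Lambda$ be a lattice, let $\eta>0$, and fix a norm on $\mathbb R^n$ that comes from an inner product. There is a random vector $a\in\Lambda^*$, always of dual norm at most $n/\eta$, such that $\mathbb E\|a^Tw\|_{\mathbb Z}\ge 1/8$ for every $w$ whose distance from $\Lambda$ exceeds $\eta$.*

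*Proof* After a linear change of coordinates and a scaling, we may assume that the norm is $|\cdot|$ and that $\eta=\sqrt n$. Write $\rho(S)=\sum_{x\in S}e^{-\pi|x|^2}$. For $t>0$, Poisson summation gives

$$\sum_{x\in\Lambda+w}e^{-\pi|x|^2/t^2}=\frac{t^n}{\det\Lambda}\sum_{a\in\Lambda^*}e^{-\pi t^2|a|^2}\cos(2\pi a^Tw). \tag{3}$$

For $t=2$, the right-hand side is at most $2^n\rho(\Lambda^*)/\det\Lambda=2^n\rho(\Lambda)$. Hence the points of norm greater than $\sqrt n$ contribute at most

$$e^{-3\pi n/4}\,2^n\rho(\Lambda)\le5^{-n}\rho(\Lambda)\le\rho(\Lambda)/25$$

to $\rho(\Lambda+w)$. The same estimate applies with $\Lambda^*$ in place of $\Lambda$.

Draw $a\in\Lambda^*$ with probability proportional to $e^{-\pi|a|^2}$. Then $|a|\le\sqrt n$ with probability at least $24/25$. If $w$ has distance greater than $\sqrt n$ from $\Lambda$, then (3) with $t=1$ gives

$$\mathbb E\cos(2\pi a^Tw)=\rho(\Lambda+w)/\rho(\Lambda)\le1/25.$$

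After conditioning on $|a|\le\sqrt n$, this expectation is at most $(2/25)/(24/25)=1/12$. Since $1-\cos(2\pi t)\le2\pi\|t\|_{\mathbb Z}$, the conditioned vector satisfies $\mathbb E\|a^Tw\|_{\mathbb Z}\ge 11/(24\pi)>1/8$. □

### 3.2 A decomposition of the identity

The *Voronoi cell* of a lattice $L$, and its support function, are

$$\mathcal V=\{w:\ 2w^Tz\le|z|^2\text{ for all }z\in L\},\qquad h(u)=\max_{w\in\mathcal V}u^Tw .$$

The cell is symmetric about the origin, so $h$ is a norm.

The following proposition is the main step. Tropp [17] decomposes a positive definite matrix into integer rank one matrices, with a bound that depends on the condition number. Here the bounds must depend on $n$ alone, so we treat all length scales of the lattice at once. A similar need arises in the work of Haviv and Regev [14] on flat tori.

**Proposition 1** *For every lattice $L$, there are a finite set $\mathcal A\subset L^*$ and positive weights $\lambda_a$, for $a\in\mathcal A$, such that:*

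(i) $\sum_{a}\lambda_a aa^T=I$;

(ii) $h(a)\le R^4/2$ *for all* $a\in\mathcal A$;

(iii) $h(w)\le (R^7/8)\sum_a\lambda_a\|a^Tw\|_{\mathbb Z}$ *for all* $w\in\mathcal V$.

*Proof* We first choose weights that give (iii), and then complete them to obtain (i).

*Step 1: coordinates and norms.* Let $U_0=\{0\}$. For $i=1,\dots,n$, let $v^i$ be a shortest vector in $L\setminus U_{i-1}$, let $m_i=|v^i|$, and let $U_i$ be the span of $v^1,\dots,v^i$. Then $m_1\le\dots\le m_n$. After an orthogonal transformation, $U_i$ is spanned by $e_1,\dots,e_i$. Let $\pi_i$ be the orthogonal projection onto $U_i$. For each $i$, define a norm and its dual by

$$|u|_i^2=\sum_j\frac{u_j^2}{\max(m_i,m_j)^2},\qquad (|u|_i^*)^2=\sum_j\max(m_i,m_j)^2u_j^2 .$$

Let $w\in\mathcal V$. Then $|\pi_iw|\le|\pi_iw-z|$ for every $z\in L\cap U_i$. By subtracting integer multiples of $v^i,\dots,v^1$ in turn, we find such a $z$ with $|w_j-z_j|\le m_j/2$ for all $j\le i$. Hence

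$$|w_i|\le\tfrac12\sqrt n\,m_i\qquad(w\in\mathcal V). \tag{4}$$

It follows that, for all $u\in\mathbb R^n$ and all $i$,

$$h(u)\le\tfrac12\sqrt n\sum_jm_j|u_j|\le\tfrac12 n\,|u|_i^* . \tag{5}$$

Next, let $z\in L\setminus U_{i-1}$, and let $k\ge i$ be the index of its last non-zero component. Then $|z|\ge m_k$, and $|u|_i\ge|\pi_ku|/m_k$ for every $u$. For $w\in\mathcal V$ we also have $|z|\le|\pi_kw|+|\pi_kw-z|\le2|\pi_kw-z|$. Therefore

$$|z|_i\ge1\quad\text{and}\quad|w-z|_i\ge\tfrac12\qquad(z\in L\setminus U_{i-1},\ w\in\mathcal V). \tag{6}$$

*Step 2: weights giving* (iii). Apply Lemma 3 to $L$, with the norm $|\cdot|_i$ and $\eta=1/4$. This gives a random vector $a^i\in L^*$ with $|a^i|_i^*\le R$. Fix $w\in\mathcal V$ and put $\delta_i=\mathbb E\|w^Ta^i\|_{\mathbb Z}$. We claim that

$$|w_i|\le4\sqrt n\,m_i\delta_i . \tag{7}$$

If $\delta_i\ge1/8$, this follows from (4). Otherwise, consider those $k\in\{1,2,4,\dots\}$ for which $k\delta_i<1/8$. For each of them $\mathbb E\|kw^Ta^i\|_{\mathbb Z}<1/8$, so there is a point $z^{(k)}\in L$ with $|kw-z^{(k)}|_i\le1/4$.

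The second inequality in (6) gives $z^{(1)}\in U_{i-1}$. For consecutive values $k$ and $2k$ we have $|z^{(2k)}-2z^{(k)}|_i\le3/4$, so the first inequality in (6) gives $z^{(2k)}-2z^{(k)}\in U_{i-1}$. Thus every $z^{(k)}$ lies in $U_{i-1}$. Looking at the $i$th component, we get $k|w_i|\le m_i/4$.

If $\delta_i=0$, this forces $w_i=0$. If $\delta_i>0$, the largest admissible $k$ is at least $1/(16\delta_i)$, and so $|w_i|\le4m_i\delta_i$. This proves (7).

By (5) and (7), $h(w)\le(R/2)\sum_im_i^2\delta_i$. Give each $a\in L^*$ the weight $4R^{-6}\sum_im_i^2\Pr(a^i=a)$. Only finitely many weights are positive, and they satisfy (iii). The vectors concerned satisfy (ii), by (5). Their contribution to the sum in (i) is

$$X=4R^{-6}\sum_im_i^2\,\mathbb E\big[a^i(a^i)^T\big].$$

Adding further weights preserves (iii), so it remains to decompose $I-X$.

*Step 3: decay away from the diagonal.* Put $\omega_{ij}=\min(m_i,m_j)/\max(m_i,m_j)$. We claim that

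$$|u|_i^*\le R\ \text{ and }\ u^Tv^l\in\mathbb Z\text{ for all }l<i\quad\Longrightarrow\quad m_i|u_j|\le R^2\omega_{ij}\ \text{ for all }j. \tag{8}$$

If $m_j\ge m_i/R$, then $m_i|u_j|\le Rm_i/\max(m_i,m_j)\le R^2\omega_{ij}$. If $m_j<m_i/R$, then $j<i$. Since $|u|\le R/m_i$, the integers $u^Tv^l$ with $l\le j$ then have absolute value less than one. So $u$ is orthogonal to $U_j$, and $u_j=0$. This proves (8).

For a matrix $Z$ of order $n$, define

$$[Z]=n\max_{j,l}|Z_{jl}|/\omega_{jl}.$$

This norm is invariant under transposition. It is submultiplicative, because $\omega_{ji}\omega_{il}\le\omega_{jl}$. By (8), we have $m_i^2|a^i_ja^i_l|\le R^4\omega_{jl}$, and hence

$$[X]\le4R^{-6}n^2R^4=1/4.$$

*Step 4: completing the decomposition.* Let $T=3R^3/2$ and $t^i=(T/m_i)e_i$. Apply Lemma 3 to $L^*$, with the norm $|\cdot|_i^*$ and $\eta=R$. The resulting random vector $z\in L$ has $|z|_i\le1/4$. By (6) it lies in $U_{i-1}$, so $z^Tt^i=0$. Consequently, there is a vector $q^i\in L^*$ with $|q^i-t^i|_i^*\le R$.

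Let $F$ be the matrix whose $i$th column is $(m_i/T)(q^i-t^i)$. The vector $q^i-t^i$ satisfies the hypotheses of (8), so $[F]\le nR^2/T=1/6$. By the Neumann series, $(I+F)^{-1}=I+F'$ with $[F']\le1/5$. Therefore

$$(I+F')(I-X)(I+F')^T=I+X',\qquad [X']\le\left(\tfrac65\right)^2\cdot\tfrac54-1<1.$$

Let $D$ be the diagonal matrix with entries $m_i/T$, and put $G=D(I+X')D$. The matrix with columns $q^1,\dots,q^n$ is $Q=(I+F)D^{-1}$, so $I-X=QGQ^T$. Since $m_jm_l\omega_{jl}\le m_j^2$, we have

$$G_{jj}\ge\frac{(n-1)m_j^2}{nT^2},\qquad |G_{jl}|\le\frac{m_j^2}{nT^2}\quad(l\ne j).$$

Thus $G$ is symmetric and diagonally dominant. With $\epsilon_{jl}$ denoting the sign of $G_{jl}$, all coefficients in the following identity are non-negative:

$$I-X=\sum_{j<l}|G_{jl}|\,(q^j+\epsilon_{jl}q^l)(q^j+\epsilon_{jl}q^l)^T+\sum_j\Big(G_{jj}-\sum_{l\ne j}|G_{jl}|\Big)q^j(q^j)^T .$$

Finally, $|q^j|_j^*\le T+R\le2R^3$, so (5) gives $h(q^j)\le R^4/4$. All vectors in this identity therefore satisfy (ii). □

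### 3.3 Polynomials that are non-negative on a finer lattice

We now show that non-negativity on the refined lattice $p^{-1}L$ is enough for a representation by splits of $L$.

**Proposition 2** *Let $L$ be a lattice, let $x\in\mathbb R^n$ and $\gamma\in\mathbb R$, and suppose that $g(w)=|w-x|^2-\gamma$ is non-negative on $p^{-1}L$. Then $g$ is a non-negative combination of the constant $1$ and polynomials $(a^Tw-s)(a^Tw-s-1)$ with*

$$a\in L^*,\qquad h(a)\le R^4/2,\qquad s\in\mathbb Z,\qquad |s|\le|a^Tx|+h(a)+1 .$$

*Proof* Take $\mathcal A$ and $\lambda$ from Proposition 1. Let $\varphi(t)=\|t\|_{\mathbb Z}(1-\|t\|_{\mathbb Z})$, and define

$$\Psi(w)=g(w)+\sum_a\lambda_a\varphi(a^Tw).$$

We first show that $\Psi\ge0$ on all of $\mathbb R^n$. Let $\Delta(u)$ be the squared distance from $u$ to $p^{-1}L$. The function $t\mapsto\Delta(u+tu')$ is continuous and piecewise quadratic. Where it is differentiable, its derivative is $2v^Tu'$ for some $v$ in the Voronoi cell $p^{-1}\mathcal V$ of $p^{-1}L$. Integrating over $[0,1]$ gives

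$$\Delta(u+u')\le\Delta(u)+2h(u')/p .$$

Given $w$, choose $z\in L$ with $w-z\in\mathcal V$. Using (iii) and the integrality of $a^Tz$, we obtain

$$\gamma\le\Delta(x)=\Delta(x-z)\le\Delta(x-w)+\frac2p\,h(w-z)\le|x-w|^2+\frac14\sum_a\lambda_a\|a^Tw\|_{\mathbb Z}.$$

As $\varphi(t)\ge\|t\|_{\mathbb Z}/2$, it follows that $\Psi(w)\ge0$.

Now put

$$\psi(t)=t^2+\varphi(t)=\max_{s\in\mathbb Z}\{(2s+1)t-s(s+1)\}.$$

The maximum is attained precisely by the integers $s\in[t-1,t]$. By (i),

$$\Psi(w)=\sum_a\lambda_a\psi(a^Tw)-2x^Tw+|x|^2-\gamma .$$

So $\Psi$ is convex, and since $\Psi\ge g$ it has a minimiser $w^*$. Write $t_a=a^Tw^*$. By optimality, there are subgradients $\tau_a$ of $\psi$ at $t_a$ with $\sum_a\lambda_a\tau_aa=2x$.

The supporting line $l_a(t)=\psi(t_a)+\tau_a(t-t_a)$ is a convex combination of the lines $(2s+1)t-s(s+1)$ with integer $s\in[t_a-1,t_a]$. Hence $t^2-l_a(t)$ is a convex combination of the corresponding products $(t-s)(t-s-1)$. Expanding and using (i) gives

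$$g(w)=\Psi(w^*)+\sum_a\lambda_a\big((a^Tw)^2-l_a(a^Tw)\big),$$

which is a representation of the required kind.

It remains to bound $s$. We have $|\tau_a-2t_a|\le1$ and $2(x-w^*)=\sum_a\lambda_a(\tau_a-2t_a)a$. For $z\in L$, the numbers $a^Tz$ are integers, so

$$2(x-w^*)^Tz\le\sum_a\lambda_a|a^Tz|\le\sum_a\lambda_a(a^Tz)^2=|z|^2 .$$

Thus $x-w^*\in\mathcal V$, and $|s|\le|t_a|+1\le|a^Tx|+h(a)+1$. □

### 3.4 The formulation

To apply Proposition 2, we use Assouad's correspondence between hypermetrics and empty spheres in lattices [2], which also underlies [10].

**Theorem 1** *Let $n\ge2$, $R=4n$ and $p=R^7$. A symmetric matrix $M$ belongs to $\mathrm{HC}_n$ if and only if there are numbers $\mu_r\ge0$ and $\lambda_{r,a,s}\ge0$ such that, for every $r\in\{0,\dots,p-1\}^n$,*

$$f_M(r+pu)=\mu_r+\sum_{a,s}\lambda_{r,a,s}\,(a^Tu-s)(a^Tu-s-1) \tag{9}$$

*holds identically in $u$. The sum ranges over $a\in\mathbb Z^n$ with $\|a\|_\infty\le R^4$ and $s\in\mathbb Z$ with $|s|\le R^5$.*

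*Consequently, $\mathrm{HC}_n$ and $\mathrm{RP}_n$ are polyhedra of extension complexity at most $3^{n+1}(4n)^{11n+5}$.*

*Proof* Comparing coefficients turns (9) into a finite system of linear equations in $M$, $\mu$ and $\lambda$. The matrices $M$ for which it has a solution with $\mu,\lambda\ge0$ therefore form a polyhedral cone $C$. Every integer vector has the form $r+pu$ with $u\in\mathbb Z^n$, so $C\subseteq\mathrm{HC}_n$.

Conversely, let $M\in\mathrm{HC}_n$. For $\varepsilon>0$, the matrix $M+\varepsilon I$ lies in $\mathrm{HC}_n$, because $f_I(z)=\sum_iz_i(z_i-1)$. It is positive definite by Lemma 2. As $C$ is closed, we may assume that $M$ itself is positive definite.

Write $M=W^TW$ with $W$ square, let $L=W\mathbb Z^n$, and define $c$ by $2c^TWe_i=M_{ii}$ for all $i$. Then

$$f_M(z)=|Wz-c|^2-|c|^2 .$$

Each of $0,We_1,\dots,We_n$ is thus a point of $L$ nearest to $c$. In other words, $c\in\mathcal V$ and $c-We_i\in\mathcal V$ for all $i$.

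Fix $r$, and put $x=(c-Wr)/p$ and $g(w)=|w-x|^2-|c|^2/p^2$. Then $f_M(r+pu)=p^2g(Wu)$. In particular, $g$ is non-negative on $p^{-1}L$, and Proposition 2 applies.

Consider a pair $(a,s)$ in the resulting representation. Substituting $w=Wu$ produces a split polynomial in $u$ with the integer vector $W^Ta$, whose components satisfy

$$|a^TWe_i|\le|a^Tc|+|a^T(c-We_i)|\le2h(a)\le R^4 .$$

It follows that $|a^Tx|\le\big(h(a)+n(p-1)R^4\big)/p\le nR^4$, and so $|s|\le nR^4+R^4/2+1\le R^5$. This proves (9), and hence $C=\mathrm{HC}_n$.

The only inequalities in the formulation are the sign constraints on $\mu$ and $\lambda$. Their number is

$$R^{7n}\big((2R^4+1)^n(2R^5+1)+1\big)\le3^{n+1}R^{11n+5}.$$

Substituting $M=M(y)$ from Lemma 1 gives a formulation of $\mathrm{RP}_n$ of the same size. □

We remark that the congruence classes cannot simply be dropped. Suppose that $f_M$ itself is a non-negative combination of $1$ and split polynomials. Every term must then vanish at $0,e_1,\dots,e_n$, which makes $M$ a non-negative combination of binary psd matrices of rank one. For $n\ge6$, not every matrix in $\mathrm{HC}_n$ has this form, since $\mathrm{HYP}_{n+1}$ is then larger than the cut cone [11].

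## 4 A lower bound

We now show that the order $n\log n$ of the exponent in Theorem 1 cannot be reduced. Section 4.1 treats a covering problem for hyperplanes in a grid. Sections 4.2 and 4.3 place this problem inside the hypermetric correlation cone, and Sect. 4.4 derives the bound.

### 4.1 Sets that avoid hyperplanes

Let $\Omega=\{1,\dots,N\}^d$. We call a family of subsets of $\Omega$ *separating* if it has the following property: whenever $a\in\Omega$, $z\in\mathbb Z^d$ and $s\in\mathbb Z$ satisfy $a^Tz\ne s$, some member of the family contains $a$ but contains no point $a'$ with $z^Ta'=s$.

To bound the size of such a family, we compare each hyperplane with its translate by a highly divisible integer. This device is familiar from additive number theory. See Göös et al. [13] for a related lower bound, which concerns randomised protocols for point–line incidence.

**Proposition 3** *For $d,N\ge2$, every separating family has at least $N^{d/4}/\sqrt{8dN\cdot N!}$ members.*

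*Proof* Let $T=N!$ and $B=\lceil N^{d/2}\rceil$. If $B<T$, the stated bound is less than one, so assume that $B\ge T$. Choose $z$ uniformly at random from the box $\{-B,\dots,B\}^d$.

Fix $A\subseteq\Omega$, and let $\nu_z(s)$ be the number of points $a\in A$ with $a^Tz=s$. Put

$$S(z)=\sum_{s\in\mathbb Z}\big(\nu_z(s+T)-\nu_z(s)\big)^2 .$$

Expanding the square gives

$$\mathbb E\,S(z)=2\sum_{a,a'\in A}\Big(\Pr\big[(a-a')^Tz=0\big]-\Pr\big[(a-a')^Tz=T\big]\Big).$$

Consider a term with $\delta=a-a'\neq0$, and choose $i$ with $\delta_i\ne0$. As $|\delta_i|<N$, the number $T/\delta_i$ is an integer. Translation by $(T/\delta_i)e_i$ maps the integer solutions of $\delta^Tz=0$ injectively to those of $\delta^Tz=T$. The term is therefore at most the probability that $\delta^Tz=0$ and that the translate of $z$ leaves the box.

If $\delta_i$ is the only non-zero component of $\delta$, this probability is zero, because $z_i=0$ and $T\le B$. Otherwise, $z_i$ must take one of at most $T$ values, and a second component of $z$ is determined by the remaining ones. The probability is then at most $T/(2B+1)^2\le T/N^d$. Hence

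$$\mathbb E\,S(z)\le2|A|+2|A|^2T/N^d\le4TN^d .$$

Call $a\in A$ *good* for $A$ and $z$ if $\nu_z(a^Tz-T)=0$. The number of good points is the sum of $\nu_z(s+T)$ over all $s$ with $\nu_z(s)=0$. The function $a\mapsto a^Tz$ takes at most $dNB\le2dN^{1+d/2}$ values on $\Omega$, which bounds the number of non-zero terms in this sum. By the Cauchy–Schwarz inequality, the expected number of good points is at most

$$\sqrt{2dN^{1+d/2}\cdot\mathbb E\,S(z)}\le\sqrt{8dNT}\;N^{3d/4}.$$

For every $z$, each of the $N^d$ points $a\in\Omega$ is good for some member of a separating family, as one sees by taking $s=a^Tz-T$. The bound follows. □

### 4.2 Squares of linear forms inside the cone

Next, we construct matrices in the hypermetric correlation cone that restrict to prescribed squares on one fixed sublattice.

**Proposition 4** *Let $H\in\{0,1\}^{m\times k}$, and define $\kappa:\mathbb Z^k\to\mathbb Z^{2k+2m}$ by $\kappa(z)=(-z,z,Hz,-Hz)$. Suppose that $a\in\mathbb Z^k$ equals $H^T\ell$ for some $\ell\in[-\frac12,\frac12]^m$. Then there is a matrix $M\in\mathrm{HC}_{2k+2m}$ such that*

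$$\kappa(z)^TM\kappa(z)=(a^Tz)^2\qquad(z\in\mathbb Z^k).$$

*Proof* Write the variables as $x=(\xi,\bar\xi,\eta,\bar\eta)$, with blocks of lengths $k,k,m,m$. Let $S_i=\{j:H_{ij}=1\}$, and define the linear forms

$$\alpha_j=\xi_j+\bar\xi_j,\qquad\beta_i=\eta_i+\bar\eta_i,\qquad\gamma_i=\eta_i+\sum_{j\in S_i}\xi_j .$$

The integer points at which they all vanish are exactly the points $\kappa(z)$. Let $\mathcal F$ consist of these forms, the form $\sum_j\alpha_j+\sum_i\beta_i$, and, for all $i$ and all $i'\neq i$, the forms

$$\beta_i+\sum_{j\in S_i}\alpha_j-\gamma_i=\bar\eta_i+\sum_{j\in S_i}\bar\xi_j, \tag{10}$$

$$\gamma_i-\gamma_{i'}+\beta_{i'}+\sum_{j\in S_{i'}\setminus S_i}\alpha_j=\eta_i+\bar\eta_{i'}+\sum_{j\in S_i\setminus S_{i'}}\xi_j+\sum_{j\in S_{i'}\setminus S_i}\bar\xi_j . \tag{11}$$

Every form in $\mathcal F$ has binary coefficients in $x$. Therefore the polynomial

$$\Gamma(x)=\sum_{\phi\in\mathcal F}\phi(x)(\phi(x)-1)$$

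vanishes at the origin and at all unit vectors. It takes non-negative integer values at integer points.

We claim that an integer point $x$ with $\Gamma(x)=0$ has the form $x^0+\kappa(z)$, where $z\in\mathbb Z^k$ and $x^0$ is the origin or a unit vector. It is enough to find such an $x^0$ at which $\alpha,\beta,\gamma$ take the same values as at $x$. All forms in $\mathcal F$ are binary at $x$, so at most one of the numbers $\alpha_j,\beta_i$ is non-zero. There are three cases.

- If $\alpha=0$ and $\beta=0$, then (10) gives $\gamma=0$. We take $x^0=0$.
- If $\beta_i=1$, then (10) gives $\gamma_{i'}=0$ for $i'\ne i$. We take the unit vector of $\eta_i$ if $\gamma_i=1$, and that of $\bar\eta_i$ otherwise.
- If $\alpha_j=1$, then (10) gives $\gamma_i=0$ whenever $j\notin S_i$. If $j\in S_i\cap S_{i'}$, then (11) gives $\gamma_i\ge\gamma_{i'}$, and by symmetry $\gamma_i=\gamma_{i'}$. So $\gamma$ is either the $j$th column of $H$ or zero. We take the unit vector of $\xi_j$ or of $\bar\xi_j$, respectively.

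This proves the claim. Now define

$$f(x)=m\,\Gamma(x)+(\ell^T\eta)^2-\sum_{i=1}^m\ell_i^2\beta_i\gamma_i .$$

At the unit vector of $\eta_i$, the last two terms cancel. At the other unit vectors and at the origin, all three terms vanish. Thus $f=f_M$ for some symmetric matrix $M$. We check that $f(x)\ge0$ at each integer point $x$.

Suppose first that $\Gamma(x)\ge1$. Since $t^2\le2t(t-1)+1$ for all $t$, we have

$$|\beta_i\gamma_i|\le(\beta_i^2+\gamma_i^2)/2\le\Gamma(x)+1\le2\Gamma(x).$$

As $\ell_i^2\le1/4$, this gives $f(x)\ge m\Gamma(x)/2\ge0$.

Suppose instead that $\Gamma(x)=0$, and write $x=x^0+\kappa(z)$ as in the claim. Let $t_0$ be the value of $\ell^T\eta$ at $x^0$, so that $|t_0|\le1/2$. Its value at $x$ is $t_0+\ell^THz=t_0+a^Tz$. The other terms of $f$ agree at $x$ and $x^0$. Since $a^Tz$ is an integer,

$$f(x)=f(x)-f(x^0)=(t_0+a^Tz)^2-t_0^2\ge0.$$

Hence $M\in\mathrm{HC}_{2k+2m}$. Finally, $f_M(\kappa(z))=(a^Tz)^2$ for all $z$. Averaging this identity over $z$ and $-z$ removes the linear part of $f_M$ and completes the proof. □

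### 4.3 A suitable binary matrix

We need a matrix $H$ with $O(k)$ rows for which Proposition 4 covers a whole grid whose side is a fixed power of $k$. The construction rests on the uncertainty principle for two mutually unbiased bases, which Indyk [15] used to embed $\ell_2$ into $\ell_1$.

**Lemma 4** *Let $N\ge2$ be a power of two, and let $k$ be a positive multiple of $N^4$. There is a matrix $H\in\{0,1\}^{4k\times k}$ such that every $a\in[-N,N]^k$ equals $H^T\ell$ for some $\ell\in[-\frac12,\frac12]^{4k}$.*

*Proof* By using block-diagonal matrices, we may assume that $k=N^4$. Write $k=4^t$. Let $A$ be a Hadamard matrix of order four whose first column consists of ones, and let $A'$ be obtained by negating that column. Then $A'A^T=4I-2J$, where $J$ is the all-ones matrix, so its entries are $\pm2$.

Let $A_1$ and $A_2$ be the $t$th Kronecker powers of $A$ and $A'$. They are Hadamard matrices of order $k$, and $A_2A_1^T$ has entries $\pm\sqrt k$. For $u\in\mathbb R^k$, the identity $A_2u=k^{-1}A_2A_1^TA_1u$ gives $\|A_2u\|_\infty\le k^{-1/2}\|A_1u\|_1$. Therefore

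$$\|u\|_1^2\le k|u|^2=|A_2u|^2\le k^{-1/2}\|A_1u\|_1\|A_2u\|_1,$$

and so $\|A_1u\|_1+\|A_2u\|_1\ge2N\|u\|_1$.

Write each of $A_1$ and $A_2$ as a difference of two binary matrices, and stack the four binary matrices to form $H$. Then $\frac12\|Hu\|_1\ge N\|u\|_1$ for all $u$. The two sides are the support functions of $H^T[-\frac12,\frac12]^{4k}$ and $[-N,N]^k$, so the first set contains the second. □

### 4.4 The bound

The last step is the covering argument of Yannakakis [19].

**Theorem 2** *Every polyhedron $P$ with $\mathrm{RP}_n\subseteq P\subseteq\mathrm{NEG}_n$ satisfies*

$$\mathrm{xc}(P)\ge n^{(1/160-o(1))n},$$

*where the $o(1)$ term tends to zero as $n\to\infty$ and does not depend on $P$.*

*Proof* Let $n$ be large. Let $N$ be the largest power of two with $N^4\le n/\log n$, and let $k$ be the largest multiple of $N^4$ with $10k\le n-1$. Then $N=n^{1/4-o(1)}$ and $k=(1/10-o(1))n$. Put $d=k-1$ and $\Omega=\{1,\dots,N\}^d$, and take $H$ from Lemma 4.

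For each $a\in\Omega$, apply Proposition 4 to the vector $(a,1)\in\mathbb Z^k$. This gives a matrix in $\mathrm{HC}_{10k}$, which we pad with zeros to obtain a matrix in $\mathrm{HC}_{n-1}$. By Lemma 2, its image under the covariance mapping can be scaled by some $\varepsilon_a>0$ to give a point $y^a\in\mathrm{RP}_n\subseteq P$.

For $z\in\mathbb Z^d$ and $s\in\mathbb Z$, pad $\kappa(z,-s)$ with zeros to length $n-1$, and append one more component to make the sum zero. Call the result $b=b(z,s)$. The inequality $\sum b_ib_jy_{ij}\le0$ is valid for $P$, because $P\subseteq\mathrm{NEG}_n$. By (2),

$$\sum_{\{i,j\}\in E_n}b_ib_jy^a_{ij}=-\varepsilon_a(a^Tz-s)^2 . \tag{12}$$

Now take an extended formulation of $P$ with $r$ inequalities, and let $\tilde P$ be its solution set. For each $a$, choose a point $\tilde y^a\in\tilde P$ that projects onto $y^a$. Let $A_j$ be the set of those $a\in\Omega$ for which the $j$th inequality is strict at $\tilde y^a$. We show that $A_1,\dots,A_r$ is a separating family.

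Fix $z$ and $s$. The points of $\tilde P$ whose projections satisfy $\sum b_ib_jy_{ij}=0$ form a face of $\tilde P$. This face is non-empty, since $0\in P$. It is therefore obtained by setting some of the $r$ inequalities to equality. By (12), it contains $\tilde y^a$ exactly when $a^Tz=s$.

If $a^Tz\ne s$, one of these inequalities, say the $j$th, is strict at $\tilde y^a$. Then $A_j$ contains $a$, and it contains no point $a'$ with $z^Ta'=s$. The family is thus separating.

Proposition 3 now gives

$$\log r\ge\frac d4\log N-\frac12\log(8dN\cdot N!)=\Big(\frac1{160}-o(1)\Big)n\log n,$$

since $\log N!\le N\log N=o(n)$. □

## 5 Consequences for related polyhedra

The *Boros–Hammer* inequalities [7] for the boolean quadric polytope can be written as

$$z^TMz-(2s+1)\sum_{i=1}^nM_{ii}z_i+s(s+1)\ge0\qquad(z\in\mathbb Z^n,\ s\in\mathbb Z).$$

Let $\mathrm{BH}_n$ be the set of symmetric matrices that satisfy them. By (2), the covariance mapping takes $\mathrm{BH}_n$ onto $\mathrm{RP}_{n+1}$.

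**Corollary 1** *As $n\to\infty$, each of $\mathrm{RP}_n$, $\mathrm{BH}_n$, $\mathrm{HYP}_n$ and $\mathrm{HC}_n$ has extension complexity between $n^{(1/160-o(1))n}$ and $n^{(11+o(1))n}$.*

*Proof* Theorem 1 gives the upper bound for $\mathrm{RP}_n$ and $\mathrm{HC}_n$. Since $\mathrm{RP}_n\subseteq\mathrm{HYP}_n\subseteq\mathrm{NEG}_n$, Theorem 2 gives the lower bound for $\mathrm{RP}_n$ and $\mathrm{HYP}_n$. The remaining bounds follow from the covariance mapping, which preserves extension complexity. □

The semidefinite relaxation of the max-cut problem is defined by the inequalities $\sum b_ib_jy_{ij}\le\sigma(b)^2/4$ for all $b\in\mathbb R^n$. It is contained in $\mathrm{NEG}_n$. Theorem 2 and the bound $\mathrm{xc}(\mathrm{CUT}_n)\le2^{n-1}$ therefore give the following.

**Corollary 2** *Every polytope that contains $\mathrm{RP}_n$ and is contained in the semidefinite relaxation has extension complexity $n^{\Omega(n)}$. In particular, $\mathrm{xc}(\mathrm{RP}_n)$ is not bounded by any polynomial in $\mathrm{xc}(\mathrm{CUT}_n)$.*

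Theorem 1 also applies to the inequalities

$$\sum_{\{i,j\}\in E_n}b_ib_jy_{ij}\ge\frac12\sum_{i=1}^nb_i(1-b_i)\qquad(b\in\mathbb Z^n),$$

which were derived in [16, Sect. 5.3] for the clique partitioning polytope. They say that the matrix with unit diagonal and off-diagonal entries $y_{ij}$ lies in $\mathrm{HC}_n$. Such a matrix is psd, so its entries are bounded. These inequalities therefore define a polytope of extension complexity $n^{O(n)}$. We do not claim a lower bound for this last polytope.

## 6 Conclusions

The smallest linear extended formulation of the polytope defined by the rounded psd inequalities has size $n^{\Theta(n)}$. The upper bound comes from certifying the inequalities by split polynomials, one congruence class at a time. The lower bound uses only the incidences between certain points and faces.

Two questions seem natural. The first is to find the constant in the exponent, if $\log\mathrm{xc}(\mathrm{RP}_n)/(n\log n)$ has a limit. The second is whether $\mathrm{RP}_n$ has a semidefinite extended formulation of size $2^{O(n)}$. Our lower bound does not address this, because the slacks in (12) are positive multiples of squares and so have a psd factorisation of order $O(n)$.
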